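# Some rank-$r$ decision trees need many layers and large weights: nearly tight trade-offs for fixed $r$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum shows that a decision tree of rank $r$ can be rewritten as a decision list with $r$ literals per term, and hence as the sign of a polynomial of degree $r$. We ask how much simpler the list or polynomial can become if wider terms or higher degree are allowed. For every fixed $r$, we find the worst case over $n$ variables up to polylogarithmic factors. With terms of width $w$, where $r\le w\le n$, the number of layers (runs of equal labels) needed is $(n/w)(1+n/w^2)^{r-1}$. With degree $D$, where $r\le D\le n^{1/3}$, the logarithm of the weight needed is
$$\min_{1\le i\le r}\; D\,(n/D^3)^{2^i-1}\,(n/D^2)^{r-i}.$$
This equals $(n/D^2)^r$ for $D\le n^{1/4}$, and then falls through $r-1$ further regimes to $n^{1/3}$. The lower bounds hold for explicit trees and lose no logarithmic factors. For fixed $r$, they improve Podolskii's weight bound of $2^{\Omega(n^r/D^{4r})}$ for functions of threshold degree $r$.

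*Keywords:* Machine learning theory, decision trees, decision lists, polynomial threshold functions, lower bounds

## 1. Introduction

Blum [2] proves that a decision tree with $m$ leaves and rank $r$, in the sense of Ehrenfeucht and Haussler [5], is equivalent to an $r$-decision list [12] of length at most $m$. Trees can therefore be handed to on-line algorithms for lists or for linear separators. The cost of doing so depends on two quantities that his theorem controls only through $m$, which can be of order $n^r$. The on-line list algorithm [6] makes $O(AN)$ mistakes, where $N$ is the number of candidate terms and $A$ is the number of *layers* of the target list. The guarantees for Perceptron and Winnow depend on the *weight* of the separator, for which the theorem gives $2^{O(n^r)}$. One might hope that a better conversion, using somewhat wider terms, makes both quantities much smaller.

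In this note we determine how far such a conversion can go. Throughout, $r$ is fixed, bounds refer to the worst tree of rank at most $r$ on $n$ variables, and $\tilde\Theta$ hides powers of $\log n$. For $r\le w\le n$, the number of layers needed by a $w$-decision list is
$$\tilde\Theta\Big(\frac nw\Big(1+\frac n{w^2}\Big)^{r-1}\Big)\tag{1}$$
(Theorems 2 and 7). For $r\le D\le n^{1/3}$, the logarithm of the weight needed at degree $D$ is $\tilde\Theta(E_r)$, where
$$E_r=\min_{1\le i\le r} D\,x^{2^i-1}(xD)^{r-i},\qquad x=n/D^3\tag{2}$$
(Theorems 4 and 9). The minimizing $i$ changes at $D=n^{1/4},n^{3/10},n^{7/22},\dots$. For rank 3, for example, we get the following.

| degree | $D\le n^{1/4}$ | $n^{1/4}\le D\le n^{3/10}$ | $n^{3/10}\le D\le n^{1/3}$ |
|---|---|---|---|
| $E_3$ | $n^3/D^6$ | $n^4/D^{10}$ | $n^7/D^{20}$ |

At every constant width or degree, then, Blum's conversion is optimal up to a constant factor, both in the number of layers and in the logarithm of the weight. In particular, no choice of list improves the $O(n^{2r})$ guarantee of the on-line list algorithm. (This limits that guarantee; it is not a lower bound for all learners.) The formulas also show where rank stops mattering. At width $n^{1/2-\varepsilon}$ or degree $n^{1/3-\varepsilon}$, the exponent of $n$ in (1) or (2) grows without bound with $r$. At width $n^{1/2}$ or degree $n^{1/3}$, it is the same as for rank 1.

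The weight problem is well understood for $r=1$. Beigel [1] gives a 1-decision list that needs weight $2^{\Omega(n/D^2)}$. Klivans and Servedio [8] nearly match this, and Podolskii and Proskurin [11] match it for $D=O((n/\log n)^{1/3})$. Servedio, Tan and Thaler [13] study larger degrees, which we do not treat.

For $r\ge2$, the closest work we know is that of Podolskii [9,10]. In [10] he constructs functions of threshold degree at most $r$ that need weight $2^{(\delta n)^r/D^{4r}}$ at degree $D\le\varepsilon n^{1/5}/\log n$, for some constants $\delta,\varepsilon>0$. For fixed $r$, our bound replaces $D^{4r}$ by $D^{2r}$ for all $D\le n^{1/4}$. It does so within the much smaller class of rank-$r$ trees, where it is nearly tight.

We use several ideas from this earlier work. The doubling step in our lower bound is Beigel's, and the plan of chaining such steps along a lexicographic order is Podolskii's. Moves that set one variable while clearing another appear in [11]. Cutting a list into blocks and approximating each block comes from [8]. Our pruning lemma is a relative of Bshouty's method of branching on a frequent literal [3], which Klivans and Servedio [7] combine with Blum's theorem. The main new ingredients are a way to reuse variables without losing the growth already forced, and a pruning whose cost is added to that of the tree instead of multiplying it.

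### 1.1. Definitions

Examples are vectors $z\in\{0,1\}^n$, and labels are $\pm1$. Logarithms are base 2 unless written $\ln$. Implied constants depend only on $r$, and $n$ is sufficiently large in terms of $r$.

A *$w$-decision list* is a sequence of items "term $\Rightarrow$ label", where each term is a conjunction of at most $w$ literals and the last term is always true. It outputs the label of the first satisfied item. A *layer* is a maximal run of consecutive items with the same label. We place no limit on the length of a list.

A polynomial $p$ *sign-represents* $f$ if $f(z)p(z)>0$ for all $z$. Polynomials on the cube are taken to be multilinear. If $p$ has integer coefficients, its *weight* is the sum of their absolute values.

A leaf has *rank* 0. A decision tree whose two subtrees have ranks $\rho\le\rho'$ has rank $\max(\rho+1,\rho')$. We write $A_r(n,w)$ for the least $A$ such that every tree of rank at most $r$ on $n$ variables has an equivalent $w$-decision list with at most $A$ layers. We write $W_r(n,D)$ for the least $W$ such that every such tree is sign-represented by an integer polynomial of degree at most $D$ and weight at most $W$.

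A *0-nested list* is a constant. An *$r$-nested list* is a sequence $(\ell_1\Rightarrow T_1,\dots,\ell_s\Rightarrow T_s)$, where the $T_i$ are $(r-1)$-nested lists, $\ell_s$ is the constant *true*, and the other $\ell_i$ are literals of distinct variables. Its value is that of $T_i$ for the first true $\ell_i$. We call this sequence the *top spine*, and the sequences nested inside it the *lower spines*. Each spine has at most $n+1$ items, so there are at most $M=(n+2)^r$ items in all.

For $x\ge1$, define
$$G_0(x)=1,\qquad G_{i+1}(x)=x\,G_i(x)\min(D,G_i(x)).\tag{3}$$
This sequence is nondecreasing. It follows the rule $G\mapsto xG^2$ until it reaches $D$, and the rule $G\mapsto xDG$ afterwards. Switching rules at any other time gives an upper bound on $G_r$. Hence $E_r=D\,G_r(n/D^3)$. Induction also gives
$$G_i(\lambda x)\le\lambda^{2^i-1}G_i(x)\qquad(\lambda\ge1).\tag{4}$$

We use two known facts about polynomials. The first is Markov's inequality: a univariate $Q$ of degree at most $D$ satisfies $|Q'|\le2D^2\max_{[0,1]}|Q|$ on $[0,1]$. The second is due to Buhrman, Cleve, de Wolf and Zalka [4] (see also [14]).

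**Fact.** For $2^{-h}\le\varepsilon\le1/3$, the least degree of a real polynomial within $\varepsilon$ of the OR function everywhere on $\{0,1\}^h$ is $\Theta(\sqrt{h\log(1/\varepsilon)})$.

The upper bound in the Fact also holds for $\varepsilon<2^{-h}$, since OR has degree $h$.

## 2. The lower bounds

We begin by recording a standard normal form.

**Lemma 1.** *A function has a decision tree of rank at most $r$ if and only if it has an $r$-nested list.*

**Proof.** Use induction on $r$, the case $r=0$ being clear. Given a tree, walk down from the root, always choosing a child of largest rank. Each subtree left behind has rank at most $r-1$, and so does the final leaf. These subtrees, with the literals leading into them, form the top spine. An item repeating an earlier literal can be dropped. An item negating an earlier literal can be made the final *true* item. Conversely, joining a tree of rank at most $r-1$ to one of rank at most $r$ gives rank at most $r$. So a spine can be built as a tree from its last item upward. □

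Both lower bounds use the following *counter trees*. The parameters are an integer $g$ and, for each level $j=1,\dots,r$, integers $b_j$ and $L_j$. Level 1 has one *register*, and every other level has $g$ registers. A level-$j$ register is a sequence of $L_j$ blocks of $b_j$ variables each, and distinct registers use distinct variables. For $j<r$, every level-$j$ variable *points to* a register of level $j+1$. In each block, exactly $b_j/g$ variables point to each of these registers. A register is *clean* if all its variables are 0.

On an example $z$, a search starts in the level-1 register. In each register it reaches, it finds the last variable equal to 1, records the number of that variable's block, and follows its pointer. It stops on reaching a clean register or after recording $r$ numbers. The recorded sequence is the *address* of $z$.

List all sequences $(a_1,\dots,a_j)$ with $0\le j\le r$ and $1\le a_i\le L_i$ in dictionary order, with each sequence preceding its extensions. Label them alternately $+1$ and $-1$, and let $f(z)$ be the label of the address of $z$. Scanning each register from its last variable to its first gives an $r$-nested list for $f$. So $f$ has a tree of rank at most $r$.

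The idea is to walk through the addresses in order, changing the value of $f$ at each step. As in an odometer, advancing one digit requires resetting the next. Having $g$ registers to choose from prevents a narrow term from obstructing the reset.

**Theorem 2.** *For fixed $r\ge1$ and $r\le w\le n$, we have $A_r(n,w)=\Omega\big((n/w)(1+n/w^2)^{r-1}\big)$.*

**Proof.** Take $g=w+1$ and $b_j=g$ for all $j$. Take $L_1=\lfloor n/(rg)\rfloor$, and $L_j=\lfloor n/(rg^2)\rfloor$ for $j\ge2$. This uses at most $n$ variables. Fix a $w$-decision list for $f$.

Suppose the address of $z$ is not the last one, and let its successor be $(a_1,\dots,a_{j-1},a)$. The search on $z$ records $a_1,\dots,a_{j-1}$ and then reaches a level-$j$ register in which blocks $a,a+1,\dots$ are all zero. Each of the $g$ variables of block $a$ defines a *move*: set that variable to 1 and, if $j<r$, set the register it points to to zero. Every move takes $z$ to an example with the successor address.

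The $g$ moves involve disjoint sets of variables. The first term satisfied by $z$ has at most $w<g$ variables, so some move avoids all of them. The resulting example $z'$ still satisfies this term, but $f(z')\ne f(z)$. Hence $z'$ leaves the list in a strictly earlier layer than $z$.

Starting from the all-zero example, we conclude that there are at least as many layers as addresses. If $n\ge rg^2$, the number of addresses is at least
$$\prod_jL_j\ge \frac n{2rg}\Big(\frac n{2rg^2}\Big)^{r-1}.$$
Otherwise $n/w^2<4r$, and the bound $1+L_1\ge n/(rg)$ suffices. □

For polynomials we make a similar walk while tracking $|p(z)|$. The next lemma supplies one kind of step that gains and two kinds whose loss is bounded.

**Lemma 3.** *There is an absolute constant $\kappa\ge2$ such that the following hold for every real polynomial $q$ of degree at most $D$ on $\{0,1\}^h$, where $D\ge1$ and $q(0)\ne0$.*

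*(a) If $h\ge4D^2$ and $q(u)q(0)\le0$ for all $u\ne0$, then some $u\neq0$ has $|q(u)|\ge2|q(0)|$.*

*(b) If $h=3D$, then some $u$ with at least $2D$ ones has $|q(u)|\ge2^{-5D}|q(0)|$.*

*(c) If $h>D$, then some $u\ne0$ has $|q(u)|\ge2^{-\kappa(1+D^2/h)}|q(0)|$.*

**Proof.** (a) We may assume $q(0)>0$. Let $R=\max_u|q(u)|$ and $Q(t)=q(t,\dots,t)$. By multilinearity, $|Q|\le R$ on $[0,1]$ and
$$Q'(0)=\sum_i\big(q(e_i)-q(0)\big)\le-h\,q(0),$$
where the $e_i$ are the unit vectors. Markov's inequality gives $2D^2R\ge h\,q(0)$, so $R\ge2q(0)$.

(b) Let $R$ be the maximum of $|q|$ over points with at least $2D$ ones. Write $q=\sum_{|S|\le D}c_S\prod_{i\in S}(1-u_i)$. By Möbius inversion, $c_S$ is a signed sum of the values of $q$ at the $2^{|S|}$ points whose zeros lie in $S$. So $|c_S|\le2^{|S|}R$, and $|q(0)|\le3^{3D}R\le2^{5D}R$.

(c) Let $\varepsilon=\max_{u\ne0}|q(u)|/|q(0)|$. Since $h>D$, we have $\sum_u(-1)^{|u|}q(u)=0$, and so $\varepsilon\ge2^{-h}$. If $\varepsilon>1/3$ we are done. Otherwise $1-q/q(0)$ is within $\varepsilon$ of OR, and the Fact gives $\log(1/\varepsilon)=O(D^2/h)$. □

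Resetting registers costs $O(D)$ in $\log|p|$, which can exceed the gain from a whole pass through one register. Part (b) lets us reset many registers for that one price, so the cost per register is constant. Part (c) lets us trade block size against the loss in choosing the next register. Balancing that loss against the gain below it produces recurrence (3).

**Theorem 4.** *For fixed $r\ge1$ and $r\le D\le n^{1/3}$, we have $\log W_r(n,D)=\Omega(E_r)$.*

**Proof.** Put $x=n/D^3$ and $y=x/(36r(2+4\kappa))$. Assume first that $y\ge4(5+\kappa)$.

*The tree.* Let $g=3D$ and $s=n/(rg)=xD^2/(3r)$. We choose parameters from level $r$ up to level 1, along with numbers $\Gamma_j$ that will bound the gain from one pass through a level-$j$ register. Set
$$b_r=4D^2,\qquad b_j=g\beta_j\ \text{ with }\ \beta_j=2+\lfloor4\kappa D/\Gamma_{j+1}\rfloor\quad(j<r),$$
$$L_j=\lfloor s/b_j\rfloor\quad(j\ge2),\qquad L_1=g\lfloor s/b_1\rfloor,$$
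$$\Gamma_r=L_r,\qquad\Gamma_j=L_j\Gamma_{j+1}/2\quad(j<r).$$
Each level uses at most $gs=n/r$ variables.

We have $s/b_r\ge4y$. For $j<r$ we have $\beta_j\le(2+4\kappa)D/\min(D,\Gamma_{j+1})$, and hence $s/b_j\ge4y\min(D,\Gamma_{j+1})$. Taking floors loses at most a factor of 2. By downward induction,
$$\Gamma_j\ge G_{r-j+1}(y)\ge y\quad\text{for all }j,\qquad\Gamma_1\ge3D\,G_r(y).$$
So $\Gamma_1=\Omega(E_r)$ by (4). The choice of $\beta_j$ and the assumption on $y$ also give
$$5+\kappa(1+D/\beta_j)\le\Gamma_{j+1}/2\qquad(j<r).\tag{5}$$

*The walk.* Let $p$ be an integer polynomial of degree at most $D$ that sign-represents $f$. We maintain an example $z$, initially zero, and track $\varphi=\log|p(z)|$, which is initially nonnegative.

The procedure $\mathrm{Pass}(j)$ is called when the search on $z$ reaches a clean register $X$ of level $j$. It changes only $X$ and registers of levels greater than $j$, so the search keeps reaching $X$ throughout the call. For $a=1,\dots,L_j$ in turn, it performs one *step*, at the start of which blocks $a,a+1,\dots$ of $X$ are zero.

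If $j=r$, the step regards $p$ as a polynomial in block $a$ of $X$, with all other variables fixed as in $z$. Every nonzero setting of the block changes the address to its successor, and so changes the sign of $p$. By Lemma 3(a), some nonzero setting raises $\varphi$ by at least 1. We adopt that setting.

If $j<r$, the step has three parts.

1. If fewer than $D$ registers of level $j+1$ are clean, we perform a *cleaning*. Introduce a bit $u_\gamma$ for each of the $3D$ registers $\gamma$ of that level. Replace each variable in register $\gamma$ by its current value times $1-u_\gamma$, and fix all other variables as in $z$. The result has degree at most $D$ in $u$. By Lemma 3(b), we can make at least $2D$ of these registers clean while lowering $\varphi$ by at most $5D$.

2. Let $U$ be the set of variables in block $a$ of $X$ that point to clean registers. Then $|U|\ge D\beta_j>D$. By Lemma 3(c), some nonzero setting of $U$ lowers $\varphi$ by at most $\kappa(1+D/\beta_j)$. We adopt that setting.

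3. The search now reaches a clean register of level $j+1$. We call $\mathrm{Pass}(j+1)$.

*The accounting.* Run $\mathrm{Pass}(1)$. Each level-$j$ step writes ones into at most one register of level $j+1$, namely the one used in part 3. At the start, and after each cleaning of level $j+1$, at least $2D$ registers of that level are clean. Hence at least $D$ level-$j$ steps occur before the first cleaning of level $j+1$, and between any two such cleanings. Charging 5 to every step at a level less than $r$ therefore pays for all cleanings.

By (5), the total charge to a level-$j$ step, including the loss in part 2, is at most $\Gamma_{j+1}/2$. By downward induction, the gains minus the charges within one call of $\mathrm{Pass}(j)$ are at least $\Gamma_j$. So the walk ends with $|p(z)|\ge2^{\Gamma_1}$, and the weight of $p$ is at least this large.

Finally, suppose $y<4(5+\kappa)$. Then $x=O(1)$, so $E_r=O(D)=O(n/D^2)$. Use the counter tree with a single level, $b_1=4D^2$ and $L_1=\lfloor n/(4D^2)\rfloor$. One pass gives $\varphi\ge L_1=\Omega(n/D^2)$. □

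As an application, consider the Perceptron algorithm, started at zero and making unit updates, over all monomials of some constant degree $D\ge r$ or less. Each mistake adds at most $(n+1)^D$ to the weight of its hypothesis $p$. If $p$ classifies every example correctly, then $2p+1$ or $2p-1$ sign-represents the target. So an adversary who keeps supplying counterexamples forces $2^{\Omega(n^r)}$ mistakes on a rank-$r$ tree.

## 3. The upper bounds

The counter trees have lower spines of length only about $n/w$ or $n/D$. We now show that every tree can be reduced to this case, up to a logarithmic factor. The reduction uses a few true literals of the example, and it must work whichever of the offered literals turn out to be true.

Let $\mathcal B$ be a family of sets. Consider a rooted tree whose edges are labeled by elements, with distinct labels on the edges from a node to its children. For a node $v$, let $F_v$ be the set of labels on the path from the root to $v$, and let $P_v$ be the set of labels on the edges to its children. We call the tree a *$k$-guide* for $\mathcal B$ if, at every node $v$, each $B\in\mathcal B$ disjoint from $F_v$ has fewer than $k$ elements outside $P_v$.

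**Lemma 5.** *Let $k,M\ge1$ be integers. Every family $\mathcal B$ of at most $M$ subsets of an $N$-element set has a $k$-guide of depth at most $(N/k)(1+2\ln M)$.*

**Proof.** For a family $\mathcal A$, let $\mathcal A_\ell$ consist of its members that do not contain $\ell$. Call every family *0-hard*. Call $\mathcal A$ *$(d+1)$-hard* if some member of $\mathcal A$ has a $k$-element subset $K$ such that $\mathcal A_\ell$ is $d$-hard for every $\ell\in K$.

We first show that a family $\mathcal A$ that is not $(d+1)$-hard has a $k$-guide of depth at most $d$. Let $P$ be the set of $\ell$ for which $\mathcal A_\ell$ is not $d$-hard. Every member of $\mathcal A$ has fewer than $k$ elements outside $P$. If $d=0$, then $P$ is empty and a single node suffices. Otherwise, give the root an edge for each $\ell\in P$, and below it attach a guide for $\mathcal A_\ell$ of depth at most $d-1$, which exists by induction.

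It remains to show that if $\mathcal B$ is $d$-hard, with $d\ge1$, then $d\le(N/k)(1+2\ln M)$. We build families $\mathcal B=\mathcal A^0\supseteq\mathcal A^1\supseteq\dots\supseteq\mathcal A^d$, with $\mathcal A^i$ being $(d-i)$-hard. At stage $i$, hardness of $\mathcal A^{i-1}$ supplies a $k$-element set $K_i\subseteq B_i\in\mathcal A^{i-1}$. We will choose $\ell\in K_i$ and put $\mathcal A^i=(\mathcal A^{i-1})_\ell$. Define
$$\Psi_i=\sum_{B\in\mathcal A^i}\exp\Big(\frac1k\sum_{j\le i}|K_j\cap B|\Big).$$
If $\ell$ is uniform in $K_i$, the expected contribution of a set $B\in\mathcal A^{i-1}$ is multiplied by $(1-\alpha)e^{\alpha}\le1$, where $\alpha=|K_i\cap B|/k$. So we can choose $\ell$ with $\Psi_i\le\Psi_{i-1}$. Thus $\Psi_i\le M$ for all $i$.

Looking at the contribution of $B_i$ to $\Psi_{i-1}$, we get $\sum_{j<i}|K_j\cap K_i|\le k\ln M$. Let $c_\ell$ be the number of indices $i$ with $\ell\in K_i$. By the Cauchy–Schwarz inequality,
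$$\frac{(dk)^2}N\le\sum_\ell c_\ell^2=\sum_{i,j}|K_i\cap K_j|\le dk(1+2\ln M).\qquad□$$

When the labels are literals, call a node $v$ *active* for $z$ if $z$ satisfies every literal of $F_v$. Call it *final* for $z$ if it is active and none of its children is. The root is always active, and many nodes may be active at once.

**Lemma 6.** *Let $T$ be an $r$-nested list, with $r\ge1$, and let $k\ge1$ be an integer. There is a rooted tree of depth at most $t=(2n/k)(1+2\ln M)$, with at most $2n$ children per node and with edges labeled by literals, and there is an $r$-nested list $T^v$ for each node $v$, such that:*

*(i) the top spine of $T^v$ has the same sequence of literals as that of $T$;*

*(ii) every lower spine of $T^v$ has at most $k$ items;*

*(iii) $T^v(z)=T(z)$ whenever $v$ is final for $z$.*

**Proof.** For each item of $T$, form the set of literals preceding it in its spine. Take a $k$-guide for these at most $M$ sets, using Lemma 5 with $N=2n$.

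To form $T^v$, prune each lower spine as follows. Let $e$ be its first item whose literal is in $F_v$ or is *true*. The literals preceding $e$ avoid $F_v$, so fewer than $k$ of them lie outside $P_v$. Keep just the items with those literals, followed by $e$ with its literal replaced by *true*.

If $v$ is final for $z$, then all literals of $F_v$ are true on $z$ and all literals of $P_v$ are false. So every spine selects the same item on $z$ before and after pruning. □

To get a list, we merge the lists for all the $T^v$, giving priority to deeper nodes. All the $T^v$ share a top spine, so the depth of $v$ and the position in that spine can share one coordinate of the ordering.

**Theorem 7.** *For fixed $r\ge1$ and $r\le w\le n$, we have $A_r(n,w)=O\big((n/w)(1+n/w^2)^{r-1}\log^rn\big)$.*

**Proof.** Let $T$ be an $r$-nested list. If $w<2r$, use Blum's list, which has $O(n^r)$ items. Otherwise let $b=\lfloor w/(2r)\rfloor$, and apply Lemma 6 with
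$$k=w+\lceil(4n/w)(1+2\ln M)\rceil.$$
Then $t\le w/2$ and $t=O((n/w)\log n)$. Cut every spine of every $T^v$ into consecutive blocks of $b$ items, the last possibly shorter.

For each node $v$ and each path $e_1,\dots,e_r$ of items from the top spine of $T^v$ to a constant, make a *rule* labeled by that constant. Its term is the conjunction of

- the literals of $F_v$,
- the literal of each $e_j$, and
- the negations of the literals preceding each $e_j$ within its block.

This term has at most $t+rb\le w$ literals. If $e_j$ lies in block number $a_j$ of its spine, give the rule the *grade* $(a_1-\operatorname{depth}(v),a_2,\dots,a_r)$. Sort the rules by grade, in increasing lexicographic order, and within a grade by label. End with a default item repeating the last label.

Fix $z$. Only active nodes have satisfied rules. If $v$ is active, the rule for the path that $T^v$ follows on $z$ is satisfied. Any other satisfied rule of $v$ has a larger grade, since where it first leaves that path it must use a later block. By (i), the value of $a_1$ on the followed path is the same for all $v$. So the first satisfied rule in our list is the rule for the followed path of an active node of maximum depth. That node is final, and by (iii) the label is $T(z)$.

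Each grade contributes at most two layers. The number of grades is at most
$$\big(\lceil(n+1)/b\rceil+t\big)\,\lceil k/b\rceil^{r-1}=O\Big(\frac{n\log n}w\Big(1+\frac{n\log n}{w^2}\Big)^{r-1}\Big).\qquad□$$

For polynomials, we may choose the item within a block approximately instead of exactly. This allows longer blocks, as long as the error is small compared with the values of the polynomials being selected.

**Lemma 8.** *Let $d\ge1$ be an integer, let $R\ge1$, and put $\sigma=\log(4(n+1)R)$. There is a positive integer $b=\Omega(d^2/\min(d,\sigma))$, depending only on $d$ and $\sigma$, with the following property. Let $f$ be computed by a spine $(\ell_1\Rightarrow f_1,\dots,\ell_s\Rightarrow f_s)$ with $s\le n+1$, and let $q_i$ be real polynomials with $1\le f_iq_i\le R$ on the cube. Then there is a real polynomial $q$ of degree at most $d+\max_i\deg q_i$ with*
$$\mu\le fq\le3R\mu$$
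*on the cube. Here $\mu$ is a function determined by $\ell_1,\dots,\ell_s$, $b$ and $R$, and it satisfies $1\le\mu\le(9R)^{\lceil s/b\rceil-1}$.*

**Proof.** Let $\varepsilon=2^{-\sigma}$. Let $C$ be a constant such that OR on $h$ bits can be approximated within $\varepsilon$ in degree $C\sqrt{h\sigma}$, as in the Fact. Put
$$b=\max\big(d,\ \lfloor(d-1)^2/(C^2\sigma)\rfloor\big),$$
and cut the spine into $m=\lceil s/b\rceil$ blocks of at most $b$ items.

For each $i$ there is a polynomial $\chi_i$ of degree at most $d$ that vanishes when $\ell_i$ is false, and that is always within $\varepsilon$ of the indicator that $\ell_i$ is the first true literal of its block. To get it, multiply $\ell_i$ by one minus the OR of the earlier literals of the block. Use the exact OR if $b=d$, and an approximation otherwise.

Let $H_a=\sum_i\chi_iq_i$, summed over block $a$. If no literal of the block is true, then $H_a=0$. If $\ell_i$ is its first true literal, then $|H_a-q_i|\le(n+1)\varepsilon R=1/4$. In particular, $|H_a|\le2R$ always.

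Put $K=8R+1$ and $q=2\sum_aK^{m-a}H_a$. Let $a(z)$ be the first block containing a true literal, and put $\mu(z)=K^{m-a(z)}$. In the sum $\sum_aK^{m-a}H_a$, blocks before $a(z)$ contribute nothing. Later blocks contribute at most $2R\mu/(K-1)=\mu/4$ in absolute value. Also $3/4\le fH_{a(z)}\le R+1/4$. Hence $\mu\le fq\le(2R+1)\mu\le3R\mu$. □

**Theorem 9.** *For fixed $r\ge1$ and $r\le D\le n^{1/3}$, we have $\log W_r(n,D)=O\big(E_r\,(\log n)^{2^{r+1}}\big)$.*

**Proof.** Let $f$ be computed by an $r$-nested list $T$. If $D<2r$, give the $O(n^r)$ terms of Blum's list signed coefficients that double from last to first. The weight is $2^{O(n^r)}$, and $E_r=\Theta(n^r)$ in this case.

Otherwise let $d=\lfloor D/(2r)\rfloor$ and $x=n/D^3$, and write $G_i$ for $G_i(x)$. Apply Lemma 6 with $k=\lceil(4n/D)(1+2\ln M)\rceil$. Then $t\le D/2$ and $k=O(xD^2\log n)$.

*Lower spines.* Put $R_0=1$ and $R_{i+1}=(9R_i)^{\lceil k/b_i\rceil}$, where $b_i$ and $\sigma_i$ are the values of $b$ and $\sigma$ in Lemma 8 for $R=R_i$. By induction and Lemma 8, for $i\le r-1$ every $i$-nested list $S$ occurring in some $T^v$ has a polynomial $q$ of degree at most $id$ with $1\le Sq\le R_i$.

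We have $\sigma_0=O(\log n)$. Since $x\ge1$ and $k/b_i=O(x\log n\cdot\min(D,\sigma_i))$, we also have
$$\sigma_{i+1}=O\big(x\log n\cdot\sigma_i\min(D,\sigma_i)\big).$$
Comparing with (3) gives $\sigma_i=O\big(G_i(\log n)^{2^{i+1}-1}\big)$.

*The top spine.* Write $R=R_{r-1}$ and $\sigma=\sigma_{r-1}$. One more application of Lemma 8 gives, for each $v$, a polynomial $q_v$ of degree at most $rd\le D/2$ with
$$\mu\le T^vq_v\le3R\mu.$$
By Lemma 6(i), the function $\mu$ is the same for every $v$. It satisfies
$$\log\mu=O\Big(\frac{n\min(D,\sigma)}{D^2}\,\sigma\Big)=O\big(Dx\,\sigma\min(D,\sigma)\big)=O\big(E_r(\log n)^{2^{r+1}-2}\big).$$

*Combining the nodes.* Let $\ell_u$ be the literal on the edge into node $u$. Working up from the leaves, define
$$p_v=q_v+4R\sum_{u\text{ child of }v}\ell_u\,p_u .$$
We claim that $f(z)p_v(z)\ge\mu(z)$ whenever $v$ is active for $z$. If $v$ is final, then $p_v(z)=q_v(z)$, and the claim follows from Lemma 6(iii). Otherwise at least one child is active. By induction, each active child contributes at least $4R\mu(z)$ to $f(z)p_v(z)$, while the other children contribute 0. Since $|q_v|\le3R\mu$, the claim follows.

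Let $p$ be the polynomial at the root. It has degree at most $t+D/2\le D$, and
$$1\le fp\le6R\mu\,(8nR)^t.$$
Let $R^*$ be the maximum of the right side over the cube. Then $\log R^*=\max_z\log\mu(z)+O(D\sigma)$, which is within the claimed bound because $DG_{r-1}\le E_r$.

*Rounding.* By Möbius inversion, each coefficient of $p$ is at most $2^DR^*$ in absolute value. There are at most $N=(n+1)^D$ monomials of degree at most $D$. Round every coefficient of $Np$ to the nearest integer. This changes each value by at most $N/2$, so all signs are preserved. The resulting weight is at most $R^*n^{O(D)}$, and $D\log n\le E_r\log n$. □

## References

[1] R. Beigel, Perceptrons, PP, and the polynomial hierarchy, *Computational Complexity* 4 (1994) 339–349.

[2] A. Blum, Rank-$r$ decision trees are a subclass of $r$-decision lists, *Information Processing Letters* 42 (1992) 183–185.

[3] N.H. Bshouty, A subexponential exact learning algorithm for DNF using equivalence queries, *Information Processing Letters* 59 (1996) 37–39.

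[4] H. Buhrman, R. Cleve, R. de Wolf and Ch. Zalka, Bounds for small-error and zero-error quantum algorithms, in: *Proc. 40th IEEE FOCS* (1999) 358–368.

[5] A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, *Information and Computation* 82 (1989) 231–246.

[6] D. Helmbold, R. Sloan and M.K. Warmuth, Learning nested differences of intersection-closed concept classes, *Machine Learning* 5 (1990) 165–196.

[7] A.R. Klivans and R.A. Servedio, Learning DNF in time $2^{\tilde O(n^{1/3})}$, *Journal of Computer and System Sciences* 68 (2004) 303–318.

[8] A.R. Klivans and R.A. Servedio, Toward attribute efficient learning of decision lists and parities, *Journal of Machine Learning Research* 7 (2006) 587–602.

[9] V.V. Podolskii, Perceptrons of large weight, *Problemy Peredachi Informatsii* 45 (1) (2009) 51–59.

[10] V.V. Podolskii, Degree-uniform lower bound on the weights of polynomials with given sign function, *Trudy Matematicheskogo Instituta imeni V.A. Steklova* 274 (2011) 252–268.

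[11] V.V. Podolskii and N.V. Proskurin, Polynomial threshold functions for decision lists, arXiv:2207.09371 (2022).

[12] R.L. Rivest, Learning decision lists, *Machine Learning* 2 (1987) 229–246.

[13] R.A. Servedio, L.-Y. Tan and J. Thaler, Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions, in: *Proc. 25th COLT* (2012) 14.1–14.19.

[14] R. de Wolf, A note on quantum algorithms and the minimal degree of $\varepsilon$-error polynomials for symmetric functions, arXiv:0802.1816 (2008).
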